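# Short proofs for the cost of finite bootstrap resampling in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short proofs are given for the two propositions of Yatracos (2002). (i) The risk identity for a Monte Carlo bootstrap estimate and the $1/d$ bound on its chance of beating its conditional mean follow from one identity, used twice. The bound assumes independent coordinates, bounded fourth moments and conditional variances bounded away from zero. The limit asserted for his normal example, where these assumptions fail, is also proved. (ii) In location models with independent estimation errors that do not vanish in probability, the true and fitted laws are almost surely singular. This is shown without Shepp's theorem or the Hellinger distance.

*MSC:* primary 62G09; secondary 62C15; 60G30

*Keywords:* Bootstrap; Finite resampling; Inadmissibility; Model dimension; Singular measures

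## 1. Introduction

The bootstrap of Efron (1979) is usually computed from finitely many resamples, so its output remains random when the data are fixed. Yatracos (2002), denoted by Y below, studied the price of this randomness as the dimension $d$ grows. His main result, Proposition 1, compares the computed estimate with its conditional mean, both in risk and in probability. His Proposition 2 compares the true and fitted laws in a location model.

Both propositions are proved here from first principles. The probability bound in Proposition 1 is reduced to one line of unconditional inequalities, with the same constant. The closing assertion of that proposition concerns an example that the bound does not cover, and the missing proof is supplied. In Proposition 2, the theorem of Shepp (1965) is replaced by the observation that two distant intervals are disjoint. This also removes the two special assumptions under which Y obtains singularity. The symmetry statement in that proposition needs a proviso about ties, which is made explicit.

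The identity behind Proposition 1 is the one in the Rao–Blackwell theorem (Rao, 1945; Blackwell, 1947), and the idea of using the second moment of the loss is from Y. I know of no later proof of either proposition. El Karoui and Purdom (2016) and Lam and Liu (2022) study the bootstrap in high dimension from another side, the coverage of confidence intervals.

## 2. The background and the approach

### 2.1. The background

Let $\mathscr X$ be the data, a sample of size $n$, and let $\zeta\in R^d$ be the target. Let $\hat\zeta^*$ be an integrable estimate computed from $B$ resamples, and let $\hat\zeta=E(\hat\zeta^*|\mathscr X)$. In Y these are $\hat\zeta^*_{n,B}$ and $\hat\zeta_n$. The law of the resamples given the data is known, so $\hat\zeta$ is a statistic. Write

$$L^*=\|\hat\zeta^*-\zeta\|^2,\qquad L=\|\hat\zeta-\zeta\|^2,\qquad V=\sum_{i=1}^d\operatorname{Var}(\hat\zeta_i^*|\mathscr X).$$

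For $0<\alpha<1$, Y calls $\alpha V$ the *cushion error*.

In the location model, $F$ is any distribution on $R$. For a real sequence $a$, let $Q^a$ be the law of $(W_1+a_1,W_2+a_2,\ldots)$, where the $W_i$ are independent with law $F$. The data are $n$ independent vectors with law $Q^\theta$. Each $\hat\theta_i$ is computed from the $i$th coordinates of these vectors, so the $\hat\theta_i$ are independent. A bootstrap sample is drawn from $Q^{\hat\theta}$, and $\hat\theta^*$ is the estimate computed from it.

### 2.2. The approach

For an integrable random variable $U$ and a constant $c$, expanding the square around $E(U|\mathscr X)$ gives

$$E[(U-c)^2|\mathscr X]=E[\{U-E(U|\mathscr X)\}^2|\mathscr X]+\{E(U|\mathscr X)-c\}^2, \tag{1}$$

where both sides may be infinite. Applied to the coordinates of the estimate, (1) gives the risk identity. Applied to the loss $L^*$, it gives the probability bound.

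## 3. Examples

**Example 1** (Y, Example 1). Fix $n,B\ge2$. Column $j$ of the data is $X_j=j\mathbf 1+\varepsilon_j$, where $\varepsilon_1,\ldots,\varepsilon_d$ are independent standard normal vectors in $R^n$. There are two targets: the variances $\zeta_j=1/n$ of the column means, and the variances $\zeta_j=(4j^2+2)/n$ of the column means of squares. Each column is resampled separately.

For $y\in R^n$, let $q_j(y)$ be the sample variance of the means of $B$ resamples of $y$, formed with the random indices drawn for column $j$. The $q_j$ are i.i.d. random quadratic forms with bounded coefficients, independent of the data. They are unchanged when a constant is added to all entries of $y$. With squares taken entrywise, the bootstrap estimates of the two targets are therefore

$$\hat\zeta_j^*=q_j(\varepsilon_j)\qquad\text{and}\qquad \hat\zeta_j^*=q_j(2j\varepsilon_j+\varepsilon_j^2). \tag{2}$$

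As in Proposition 1 of Y, each is compared with its conditional mean.

Here $\operatorname{Var}(\hat\zeta_j^*|\mathscr X)$ is a continuous function of $X_j$ that vanishes on constant columns. It thus has no positive almost sure lower bound, and the example needs an argument of its own.

**Example 2.** In the location model, let $F$ be normal and let $\hat\theta_i$ be the mean of column $i$. For every $c>0$, the probability $P(|\hat\theta_i-\theta_i|>c)$ is positive and does not depend on $i$. Proposition 2(ii) below applies.

## 4. The geometries

### 4.1. A geometry for the loss

In the space of square integrable random variables, the three points $L^*$, $E(L^*|\mathscr X)$ and $EL^*$ form a right triangle, by (1). When the coordinates are independent with bounded fourth moments, the hypotenuse has length $O(\sqrt d)$. The leg $E(L^*|\mathscr X)-L^*$ is no longer than this. For $\hat\zeta^*$ to beat $\hat\zeta$, that leg must take a value of at least $V$, which the assumptions make of order $d$.

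### 4.2. A geometry for the true and fitted laws

The law $Q^\theta$ puts most of its mass in a slab $\{y:|y_i-\theta_i|\le r\}$, and $Q^{\hat\theta}$ puts the same mass in the slab centred at $\hat\theta_i$. A single error larger than $2r$ makes the two slabs disjoint. There is then no need to accumulate evidence over many coordinates.

## 5. Confirming the geometries and the examples

**Proposition 1.** *Let $0<\alpha<1$.*

(a) *$EL^*=EL+EV$. Hence $\hat\zeta^*$ is inadmissible as soon as $EL<\infty$ and $EV>0$ for some distribution in the model.*

(b) *Suppose that the $\hat\zeta_i^*$ are independent, that $M=\max_i E(\hat\zeta_i^*-\zeta_i)^4<\infty$, and that $\operatorname{Var}(\hat\zeta_i^*|\mathscr X)>\sigma^2>0$ a.s. for all $i$. Then*

$$P[L^*\le L+\alpha V]\le\frac{M}{d(1-\alpha)^2\sigma^4}.$$

*In particular, $P[L^*\le L]\to0$ as $d\to\infty$ if $M$ stays bounded and $\sigma$ is fixed.*

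(c) *For either target in Example 1, $P[L^*\le L+\alpha V]=O(1/d)$ as $d\to\infty$, with $n,B,\alpha$ fixed.*

**Proof.** (a) Take $U=\hat\zeta_i^*$ and $c=\zeta_i$ in (1), and sum over $i$. This gives $E(L^*|\mathscr X)=L+V$. Take expectations.

(b) On the event in question, $L+V-L^*\ge t:=(1-\alpha)d\sigma^2$. Therefore

$$t^2P[L^*\le L+\alpha V]\le E(L^*-L-V)^2\le \operatorname{Var}L^*\le dM.$$

The middle inequality is the expectation of (1) with $U=L^*$ and $c=EL^*$. The last holds because $L^*$ is a sum of $d$ independent terms, each with second moment at most $M$.

(c) The event is $\sum_{j\le d}D_j\le0$, where

$$D_j=(\hat\zeta_j^*-\zeta_j)^2-(\hat\zeta_j-\zeta_j)^2-\alpha\operatorname{Var}(\hat\zeta_j^*|\mathscr X).$$

The $D_j$ are independent, since $D_j$ is a function of $(\varepsilon_j,q_j)$. Put $p=0$ for the first target and $p=2$ for the second. By (2), $\hat\zeta_j^*-\zeta_j$ is a polynomial in $j$ of degree at most $p$, and conditioning on $\mathscr X$ only averages over $q_j$. So $D_j$ is a polynomial in $j$ of degree at most $2p$. Its random coefficients have all moments finite, and their joint law does not depend on $j$. Consequently $\operatorname{Var}D_j=O(j^{4p})$.

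By (1), $ED_j=(1-\alpha)E\operatorname{Var}(\hat\zeta_j^*|\mathscr X)$. By (2), this polynomial has leading term $(1-\alpha)\kappa$ for the first target and $16(1-\alpha)\kappa j^4$ for the second, where

$$\kappa=E\operatorname{Var}(q_1(\varepsilon_1)|\varepsilon_1).$$

To see that $\kappa>0$, fix a nonconstant $y$. Then $q_1(y)=0$ if all the resamples coincide, and $q_1(y)>0$ if one resample repeats only the largest entry and another only the smallest. Both events have positive probability.

Thus $\sum_{j\le d}ED_j$ is asymptotic to a positive multiple of $d^{2p+1}$. For large $d$, Chebyshev's inequality gives

$$P\Big[\sum_{j\le d}D_j\le0\Big]\le\frac{\sum_{j\le d}\operatorname{Var}D_j}{\big(\sum_{j\le d}ED_j\big)^2}=O\Big(\frac{d^{4p+1}}{d^{4p+2}}\Big)=O(1/d).\qquad\square$$

**Remark 1.** The proof of (b) uses only pairwise independence and the single bound $V\ge d\sigma^2$. The maximum $M$ may be replaced by the average of the fourth moments.

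**Proposition 2.** *Consider the location model of Section 2.1, with any $F$ and any $\theta$.*

(i) *If the conditional law of $\hat\theta^*$ given the data is symmetric about $\hat\theta$, then, in finite or infinite dimension,*

$$P[\|\hat\theta^*-\theta\|<\|\hat\theta-\theta\|]\le1/2.$$

*The same bound holds with $\le$ inside the brackets if, almost surely, $\|\hat\theta-\theta\|<\infty$ and $\hat\theta^*\ne\hat\theta$.*

(ii) *Let $\beta>0$. Suppose that, for every $c>0$, the sequence $P(n^\beta|\hat\theta_i-\theta_i|>c)$ does not tend to zero as $i\to\infty$. Then $Q^{\hat\theta}$ and $Q^\theta$ are singular for almost all data.*

**Proof.** (i) Put $a=\hat\theta-\theta$ and $u=\hat\theta^*-\hat\theta$. The events $\|a+u\|<\|a\|$ and $\|a-u\|<\|a\|$ have equal probability, by symmetry. They are disjoint, since

$$\|a+u\|^2+\|a-u\|^2=2\|a\|^2+2\|u\|^2$$

holds in $[0,\infty]$. When $\|a\|<\infty$ and $u\ne0$, the same identity excludes both weak inequalities holding together.

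(ii) For $k\ge1$, choose $r_k>0$ with $P(|W_1|\le r_k)\ge1-2^{-k}$. By independence and the assumption with $c=2r_kn^\beta$,

$$P(|\hat\theta_i-\theta_i|\le2r_k\text{ for all }i)=\prod_iP(|\hat\theta_i-\theta_i|\le2r_k)=0.$$

So, almost surely, every $k$ has an index $i_k$ with $|\hat\theta_{i_k}-\theta_{i_k}|>2r_k$. Fix such data, and let $C_k=\{y:|y_{i_k}-\theta_{i_k}|\le r_k\}$. This slab is disjoint from the slab of the same width centred at $\hat\theta_{i_k}$. Hence

$$Q^\theta(C_k)\ge1-2^{-k},\qquad Q^{\hat\theta}(C_k)\le2^{-k}.$$

The set $\bigcap_m\bigcup_{k\ge m}C_k$ has measure one under $Q^\theta$ and measure zero under $Q^{\hat\theta}$. $\square$

Part (ii) contains parts (ii) and (iii) of Proposition 2 in Y. These assume, respectively, that all $\theta_i$ are equal and that the Hellinger distance between $Q^\theta$ and $Q^0$ is a function of $\sum\theta_i^2$. Separating measures one coordinate at a time is a familiar device; see Grivaux et al. (2023, Theorem 3.2 and Proposition 3.8) for its use with weighted shifts.

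**Remark 2.** The assumption in (ii) is needed for only one $c>0$, if the strong law of large numbers is used. Put $\delta=cn^{-\beta}$. By the second Borel–Cantelli lemma, almost surely $|\hat\theta_i-\theta_i|>\delta$ infinitely often. Fix such data, and suppose that $\hat\theta_i-\theta_i>\delta$ along $i_1<i_2<\cdots$; the other sign is treated in the same way. Consider the averages

$$K^{-1}\sum_{k\le K}\arctan(y_{i_k}-\theta_{i_k}).$$

Under $Q^\theta$ they converge a.s. to $E\arctan W_1$. Under $Q^{\hat\theta}$ their lower limit is a.s. at least $E\arctan(W_1+\delta)$, which is strictly larger. The two laws are therefore singular.

**Remark 3.** Two conditions left implicit in Y cannot simply be dropped.

Part (i) is stated there with the weak inequality and no proviso. That event has probability one if $\hat\theta^*=\hat\theta$ or $\|\hat\theta-\theta\|=\infty$ almost surely.

Independence of the $\hat\theta_i$ is used in Y through the Borel–Cantelli lemma. To see its role, take $F$ standard normal and all $\theta_i=\theta_0$. The limiting average of the coordinates of the first observation is $\theta_0$ a.s. Let every $\hat\theta_i$ be the maximum of this limit and the first coordinate of that observation. The assumption on the tails holds, but $\hat\theta=\theta$ with probability $1/2$.

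## 6. Discussion

For Proposition 1(a) and (b), the simplification is modest, because the original argument is already short. Y recentres the event, bounds its conditional probability by Chebyshev's inequality, integrates, and then compares a conditional variance with an unconditional one. The proof above rests on the same second moment. It dispenses with the conditional probability bound and its integration, and it obtains the variance comparison from the identity already used for (a). Part (c) completes the proof of the proposition as Y states it, and adds a rate.

For Proposition 2, the method is different. Shepp's theorem gives singularity for every shift with $\sum a_i^2=\infty$, including shifts that tend to zero. With $n$ fixed, the estimation errors considered by Y do not tend to zero, so that strength is never required. Under his assumption they are in fact almost surely unbounded, and disjoint slabs suffice.
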